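# How short can the proof of inverse stability for shallow ReLU networks be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network is trained through its parameters, but its loss depends on the function it computes. Inverse stability links the two by asking that nearby functions have nearby parametrizations. Berner, Elbrächter and Grohs established this property for shallow ReLU networks with respect to a Sobolev semi-norm. We give a short, self-contained proof of both of their inverse stability theorems. A single coefficient bound, applied to the difference of the two functions, replaces the comparison of linear regions, and two one-line inequalities replace seven cases. The hypotheses are unchanged and both estimates improve. In particular, the constant in the main theorem drops from $4$ to $2\sqrt2$, which is the best constant valid for all architectures.

## 1 Introduction and Motivation

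Many different parameter vectors of a ReLU network describe the same function. This ambiguity has been studied in detail for shallow networks [4, 9, 11] and for deep ones [3, 5, 11]. Questions about optimization also require knowing how far the parameters must move when the function changes slightly. For the uniform norm there is in general no such control [8]. The Lipschitz norm behaves better: it bounds the size of a suitable parametrization of a shallow network [6]. For the distance between two shallow networks, Berner, Elbrächter and Grohs [2] proved estimates that do not depend on the width. We know of no proof of their theorems other than the original one.

The purpose of this paper is to simplify that proof. Our argument rests on three observations.

1. The difference of two networks is again a network, and one jump of its derivative bounds each of its coefficients.
2. A neuron with scalar output can be adjusted by adding the same number to the magnitudes of its inner and outer weights, however unbalanced they are.
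3. Balanced neurons with a common direction are compared by one algebraic identity, whatever their size and output dimension.

The overall plan of measuring jumps of the derivative and then pairing neurons is due to [2]. The coefficient bound for a single network, Lemma 2.1, is not new either. It is implicit in [2], and Shmalo [10, Lemma 3.1] proves a scalar Euclidean version with biases by the same generic-point argument. Our contribution is the reduction of both theorems to this bound and the two elementary inequalities behind observations 2 and 3, together with the optimal constant. No result from the literature is used in the proofs.

### 1.1 Inverse stability of shallow networks

We follow the notation of [2]. Let $\rho(t):=\max\{t,0\}$ and $[m]:=\{1,\dots,m\}$. For an architecture $N=(d,m,D)\in\mathbb N^3$, a *parametrization* $\Gamma\in\mathcal N_N:=\mathbb R^{m\times d}\times\mathbb R^{D\times m}$ is a list of $m$ *neurons* $(a_i^\Gamma,c_i^\Gamma)\in\mathbb R^d\times\mathbb R^D$. Its *realization* is the function
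$$
\mathcal R(\Gamma)(x):=\sum_{i=1}^m c_i^\Gamma\,\rho(\langle a_i^\Gamma,x\rangle),\qquad x\in\mathbb R^d .
$$
For vectors, matrices and parametrizations, $\|\cdot\|$ always denotes the largest absolute value of an entry. For a Lipschitz function $h\colon\mathbb R^d\to\mathbb R^D$ with Jacobian $\nabla h$ we set
$$
|h|_{W^{1,\infty}}:=\operatorname*{ess\,sup}_{x\in\mathbb R^d}\|\nabla h(x)\| .
$$
All functions below are positively homogeneous, so any neighbourhood of the origin in place of $\mathbb R^d$ gives the same value.

**Definition 1.1 (Inverse stability [2]).** Let $s,\alpha>0$. The map $\mathcal R$ is *$(s,\alpha)$ inverse stable* on $\Omega\subseteq\mathcal N_N$ if, given any $\Gamma\in\Omega$, each $g\in\mathcal R(\Omega)$ is realized by some $\Phi\in\Omega$ with
$$
\|\Phi-\Gamma\|\le s\,|g-\mathcal R(\Gamma)|_{W^{1,\infty}}^{\alpha}.
$$

The main theorem of [2] asserts $(4,1/2)$ inverse stability on a set $\mathcal N_N^*$ of non-degenerate parametrizations, which we recall in Definition 3.2. Theorem 3.3 below gives $(2\sqrt2,1/2)$ on the same set. Theorem 3.1 likewise strengthens the companion result of [2] for unbalanced networks with scalar output.

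### 1.2 Implications for optimization

Inverse stability carries local minima from parameters over to functions [2, Proposition 1.2]; see [7] for a qualitative form of this principle. The new constant doubles the radius $R^2/16$ obtained in [2].

**Corollary 1.2 (Transfer of local minima).** *Let $\mathcal L$ be a real-valued function on $\mathcal R(\mathcal N_N^*)$ and let $R>0$. Suppose that $\Gamma\in\mathcal N_N^*$ minimizes $\mathcal L\circ\mathcal R$ among all $\Phi\in\mathcal N_N^*$ with $\|\Phi-\Gamma\|\le R$. Then $\mathcal R(\Gamma)$ minimizes $\mathcal L$ among all $g\in\mathcal R(\mathcal N_N^*)$ with $|g-\mathcal R(\Gamma)|_{W^{1,\infty}}\le R^2/8$.*

The proof is in Appendix A.1.

## 2 Directions and coefficients of ReLU parametrizations

The *direction* and the *coefficient* of a neuron $(a,c)$ are
$$
u:=\frac{a}{\|a\|}\in\mathbb R^d\qquad\text{and}\qquad w:=\|a\|\,c\in\mathbb R^D,
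$$
with the convention $u:=0$ if $a=0$. Writing $\rho_u(x):=\rho(\langle u,x\rangle)$, we have
$$
\mathcal R(\Gamma)=\sum_{i=1}^m w_i^\Gamma\rho_{u_i^\Gamma}.
$$
Let $U^\Gamma$ be the set of non-zero directions of $\Gamma$. We call $\Gamma$ *reduced* if each element of $U^\Gamma$ belongs to only one neuron. Two vectors $u,v$ are *opposite* if $v=-u$. The two lemmas of this section are proved in Appendix A.2.

**Lemma 2.1 (Coefficient bound).** *Let $U\subseteq\mathbb R^d$ be a finite set of vectors of norm one, no two of them opposite, and let $h=\sum_{u\in U}z_u\rho_u$ with $z_u\in\mathbb R^D$. Then $\|z_u\|\le 2|h|_{W^{1,\infty}}$ for every $u\in U$.*

Applied to a difference of realizations, this bound handles shared and unshared directions at once.

**Lemma 2.2 (Pairing of neurons).** *Let $\Gamma,\Theta\in\mathcal N_N$ be reduced, suppose that no two elements of $U^\Gamma\cup U^\Theta$ are opposite, and put $r:=|\mathcal R(\Theta)-\mathcal R(\Gamma)|_{W^{1,\infty}}$. Then the neurons of $\Theta$ can be renumbered so that, for every $i\in[m]$,*
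$$
\begin{aligned}
\|w_i^\Theta-w_i^\Gamma\|&\le 2r &&\text{if } u_i^\Theta=u_i^\Gamma,\\
\|w_i^\Theta\|,\ \|w_i^\Gamma\|&\le 2r &&\text{if } u_i^\Theta\ne u_i^\Gamma .
\end{aligned}
\tag{1}
$$

## 3 Inverse stability, one neuron at a time

After Lemma 2.2, only single pairs of neurons remain to be compared. We begin with scalar outputs, where only the small neurons of $\Gamma$ are subject to a condition on their weights. All proofs for this section are in Appendix A.3.

**Theorem 3.1 (Inverse stability at a given parametrization).** *Let $N=(d,m,1)$, $\Gamma\in\mathcal N_N$, $g\in\mathcal R(\mathcal N_N)$ and $\beta\ge0$, and put $r:=|g-\mathcal R(\Gamma)|_{W^{1,\infty}}$. Suppose that*

- **C.1** *every neuron $(a,c)$ of $\Gamma$ with $\|ca\|\le 2r$ satisfies $\|a\|,|c|\le\beta$;*
- **C.2** *$\Gamma$ is reduced;*
- **C.3** *$g=\mathcal R(\Theta)$ for some $\Theta\in\mathcal N_N$ such that no two elements of $U^\Gamma\cup U^\Theta$ are opposite.*

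*Then $g$ is realized by some $\Phi\in\mathcal N_N$ with*
$$
\|\Phi-\Gamma\|\le\beta+\sqrt{2r}.
$$

These are exactly the hypotheses of [2, Theorem 3.1], with parts (a) and (b) of the third condition stated together. The bound obtained there is $\beta+2\sqrt r$.

The original proof rescales a paired neuron by one of four rules, chosen according to its size and to which of its weights is larger. We instead move the magnitudes $p=\|a\|$ and $q=|c|$ to $p+t$ and $q+t$. As long as both stay positive,
$$
t^2\le|(p+t)(q+t)-pq| ,
$$
so a small change of the coefficient needs only a small shift. This is a quantitative form of the familiar fact that multiplication of real numbers is uniformly open (see [1] for this notion).

For vector outputs we work on the space introduced in [2].

**Definition 3.2 (Restricted parametrization space [2]).** For $N=(d,m,D)$, the set $\mathcal N_N^*$ consists of the reduced $\Gamma\in\mathcal N_N$ in which every neuron $(a,c)$ is *balanced*, meaning $\|a\|=\|c\|$, and the last two coordinates of $a$ are strictly positive.

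**Theorem 3.3 (Inverse stability on $\mathcal N_N^*$).** *Let $\Gamma\in\mathcal N_N^*$ and $g\in\mathcal R(\mathcal N_N^*)$. Then $g$ is realized by some $\Phi\in\mathcal N_N^*$ with*
$$
\|\Phi-\Gamma\|\le 2\sqrt2\;|g-\mathcal R(\Gamma)|_{W^{1,\infty}}^{1/2}.
$$

The proof does not use Theorem 3.1. A balanced neuron has coefficient $w=\|c\|c$, so what is needed is the $1/2$-Hölder continuity of the inverse of $c\mapsto\|c\|c$. Estimates of this kind are classical, for instance for the Mazur map, and we derive the required one in a single line.

The following table compares the two arguments.

| Step | Proof in [2] | Present proof |
|---|---|---|
| Geometry | two families of linear regions, indexed by sign patterns, and their intersections | two points beside one hyperplane |
| Jump estimates | three, one for shared hyperplanes and one for the unshared ones of each network | one |
| Cases per neuron in Theorem 3.1 | five | two |
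| Cases per neuron in Theorem 3.3 | four | two |
| Bounds | $\beta+2\sqrt r$ and $4\sqrt r$ | $\beta+\sqrt{2r}$ and $2\sqrt{2r}$ |

No smaller constant works in Theorem 3.3 for all architectures.

**Example 3.4 (Optimality of constant and exponent).** Let $N=(2,4,1)$ and $v_j:=(j/5,1)$ for $j\in[5]$. Let $\Gamma\in\mathcal N_N^*$ consist of the neurons $(\sqrt2\,v_j,\sqrt2)$ with $j\in\{1,2,3,5\}$, and let
$$
g:=3\rho_{v_1}+4\rho_{v_3}-2\rho_{v_4}+3\rho_{v_5}\in\mathcal R(\mathcal N_N^*).
$$
Then $|g-\mathcal R(\Gamma)|_{W^{1,\infty}}=1$, while $\|\Phi-\Gamma\|\ge2\sqrt2$ for every $\Phi\in\mathcal N_N^*$ realizing $g$. Moreover, $(s,\alpha)$ inverse stability on this $\mathcal N_N^*$ forces $\alpha=1/2$ and $s\ge2\sqrt2$.

## 4 Outlook

The proof of Theorem 3.3 uses little of its setting. Positivity of coordinates serves only to exclude opposite directions, so any other way of excluding them will do. Apart from the norm axioms, the maximum norm enters only through $\|zu^T\|=\|z\|\|u\|$. The same neuron-wise estimate therefore holds for networks balanced in the Euclidean norm, with the spectral norm on Jacobians.

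Deep networks are not covered. Their difference is still a network, but its kinks lie on bent hypersurfaces and its jumps involve weights from several layers. An extension along the present lines would first need a substitute for Lemma 2.1.

## A Appendix - Proofs

### A.1 Section 1

**Proof of Corollary 1.2.** For $g$ as in the statement, Theorem 3.3 provides $\Phi\in\mathcal N_N^*$ with $\mathcal R(\Phi)=g$ and $\|\Phi-\Gamma\|\le R$. Hence $\mathcal L(\mathcal R(\Gamma))\le\mathcal L(g)$. ∎

### A.2 Section 2

**Proof of Lemma 2.1.** Fix $u\in U$. No $v\in U\setminus\{u\}$ is a multiple of $u$, so each $u^\perp\cap v^\perp$ is a proper subspace of $u^\perp$. Finitely many proper subspaces cannot cover a real vector space. Hence there is $x\in u^\perp$ with $\langle v,x\rangle\ne0$ for all $v\in U\setminus\{u\}$.

Let $x^\pm:=x\pm\varepsilon u$ with $\varepsilon>0$ small. For $v\ne u$, the form $\langle v,\cdot\rangle$ has the same non-zero sign at $x^+$ and $x^-$, whereas $\langle u,x^+\rangle>0>\langle u,x^-\rangle$. Thus $\nabla h$ is constant near each of the two points, and
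$$
\|z_u\|=\|z_uu^T\|=\|\nabla h(x^+)-\nabla h(x^-)\|\le2|h|_{W^{1,\infty}}. \qquad ∎
$$

**Proof of Lemma 2.2.** Since both networks are reduced, we can renumber $\Theta$ so that each direction in $U^\Gamma\cap U^\Theta$ has the same index in both. In
$$
\mathcal R(\Theta)-\mathcal R(\Gamma)=\sum_{i=1}^m\Big(w_i^\Theta\rho_{u_i^\Theta}-w_i^\Gamma\rho_{u_i^\Gamma}\Big),
$$
no non-zero direction then occurs at two different indices. After collecting terms, index $i$ therefore contributes the single coefficient $w_i^\Theta-w_i^\Gamma$ if $u_i^\Theta=u_i^\Gamma$, and the two coefficients $w_i^\Theta$ and $-w_i^\Gamma$ otherwise. Terms with direction $0$ have coefficient $0$, and Lemma 2.1 with $U=U^\Gamma\cup U^\Theta$ bounds the norm of every other coefficient by $2r$. ∎

### A.3 Section 3

**Proof of Theorem 3.1.** For each $u\in U^\Theta$, replace the neurons of $\Theta$ with direction $u$ by the single neuron $(u,z)$, where $z$ is the sum of their coefficients, and fill the free places with $(0,0)$. This makes $\Theta$ reduced and changes neither $\mathcal R(\Theta)$ nor $U^\Theta$. Now renumber $\Theta$ according to Lemma 2.2.

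Fix $i\in[m]$. Let $(a,c)$ be the $i$-th neuron of $\Gamma$, with direction $u$ and coefficient $w$, and put $u':=u_i^\Theta$ and $w':=w_i^\Theta$. It suffices to find a neuron that realizes $w'\rho_{u'}$ and lies within $\beta+\sqrt{2r}$ of $(a,c)$. These $m$ neurons then form $\Phi$.

*Case 1: $u\ne u'$ or $ww'\le0$.* By (1) we have $|w|,|w'|\le2r$, since $ww'\le0$ implies $|w|+|w'|=|w-w'|$. As $\|ca\|=|w|$, Condition C.1 bounds the entries of $(a,c)$ by $\beta$. The neuron $\sqrt{|w'|}\,(u',\operatorname{sgn}w')$ realizes $w'\rho_{u'}$, and its entries are bounded by $\sqrt{2r}$. The triangle inequality gives the claim.

*Case 2: $u=u'$ and $ww'>0$.* Put $p:=\|a\|$ and $q:=|c|$, so that $pq=|w|$. By the intermediate value theorem there is $t>-\min\{p,q\}$ with $(p+t)(q+t)=|w'|$. The neuron
$$
\big((p+t)u,\ (q+t)\operatorname{sgn}c\big)
$$
realizes $w'\rho_u$ and has distance $|t|$ from $(a,c)$. Since $p+q>0$ and $p+q+2t>0$, we have $|t|\le p+q+t$. Together with (1) this gives
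$$
t^2\le|t|\,(p+q+t)=|(p+t)(q+t)-pq|=|w'-w|\le2r. \qquad ∎
$$

**Proof of Theorem 3.3.** Put $r:=|g-\mathcal R(\Gamma)|_{W^{1,\infty}}$ and take any $\Phi\in\mathcal N_N^*$ realizing $g$. All directions of $\Gamma$ and $\Phi$ have a positive last coordinate, so no two are opposite. Renumber $\Phi$ according to Lemma 2.2, which keeps it in $\mathcal N_N^*$.

Fix $i\in[m]$ and let $(a,c)$ and $(a',c')$ be the $i$-th neurons of $\Gamma$ and $\Phi$. Put $p:=\|a\|=\|c\|$ and $q:=\|a'\|=\|c'\|$. The coefficients $w=pc$ and $w'=qc'$ have norms $p^2$ and $q^2$.

*Case 1: the directions differ.* Then $p,q\le\sqrt{2r}$ by (1), so both $\|a-a'\|$ and $\|c-c'\|$ are at most $p+q\le2\sqrt{2r}$.

*Case 2: the directions agree.* Then $\|a-a'\|=|p-q|\le\|c-c'\|$, and (1) gives $|p^2-q^2|\le\|w-w'\|\le2r$. Using $\|c\pm c'\|\le p+q$, we obtain
$$
\|c-c'\|^2\le\|(p+q)(c-c')\|=\|2(w-w')-(p-q)(c+c')\|\le4r+|p^2-q^2|\le6r .
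$$

In both cases the two neurons are at distance at most $2\sqrt{2r}$. ∎

**Proof of Example 3.4.** We have $h:=g-\mathcal R(\Gamma)=\sum_{j=1}^5z_j\rho_{v_j}$ with $(z_1,\dots,z_5)=(1,-2,2,-2,1)$. For $k=0,\dots,5$, the partial sums $S_k:=\sum_{j\le k}z_jv_j$ are
$$
(0,0),\quad(\tfrac15,1),\quad(-\tfrac35,-1),\quad(\tfrac35,1),\quad(-1,-1),\quad(0,0).
$$
Since $\langle v_j,x\rangle$ is monotone in $j$, the indices at which it is positive form an initial or a final segment of $[5]$. Almost everywhere, $\nabla h$ therefore equals some $S_k$ or some $S_5-S_k=-S_k$. This shows $|h|_{W^{1,\infty}}\le1$, and equality follows from Lemma 2.1 because $|z_2|=2$.

Let $\Phi\in\mathcal N_N^*$ realize $g$. Lemma 2.1, applied to $\mathcal R(\Phi)-g=0$, shows that $\Phi$ has a neuron with direction $v_4$ and coefficient $-2$. This neuron is balanced, so its outer weight is $-\sqrt2$. Every outer weight of $\Gamma$ equals $\sqrt2$, and hence $\|\Phi-\Gamma\|\ge2\sqrt2$.

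Finally, replace $\Gamma$ by $\lambda\Gamma$ and $g$ by $\lambda^2g$. The same argument shows that $(s,\alpha)$ inverse stability requires $2\sqrt2\,\lambda\le s\lambda^{2\alpha}$ for all $\lambda>0$. This forces $\alpha=1/2$ and $s\ge2\sqrt2$. ∎
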